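# $\mathcal H$-Consistency Bounds beyond Minimizability Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\mathcal H$-consistency bound controls the target estimation error of a predictor by its surrogate estimation error, up to additive *minimizability gaps*. These gaps are often positive, so the bound need not tend to zero with the surrogate estimation error. We strengthen the general bound of Awasthi, Mao, Mohri and Zhong for monotone losses in binary classification, replacing minimizability gaps with smaller quantities that we call *threshold gaps*. Threshold gaps vanish under every distribution, with or without an adversary, for broad families of hypothesis sets and losses. For bounded losses and VC classes, they can be estimated from a sample.

We then derive explicit bounds for the zero-one and adversarial losses. For all measurable functions, we find the optimal adversarial bound of every margin-based loss. We also close a factor-of-two gap and remove a transport-map assumption in recent bounds of Frank. Finally, for linear functions and one-hidden-layer ReLU networks of any width, we determine exactly which margin-based losses admit a bound with no additive term, and we compute the optimal such bound.

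## 1. Introduction

A classifier is usually trained on a surrogate loss and then judged on a different one, such as the zero-one loss or its adversarial version. If a predictor is nearly the best in its hypothesis set $\mathcal H$ for the surrogate, how far can it be from the best in $\mathcal H$ for the target?

For all measurable functions and no adversary, the answer is classical (Zhang, 2004; Bartlett et al., 2006; Steinwart, 2007). Awasthi et al. (2022) gave a general bound that covers restricted hypothesis sets and adversarial losses. It compares a predictor with the best score at each input separately. Since no single hypothesis need attain all these scores, the bound contains minimizability gaps. Later refinements keep these terms (Mao et al., 2024; 2025). Thus, even an exact surrogate minimizer is guaranteed to be optimal only up to a distribution-dependent constant.

We use a different benchmark: the best performance of thresholded hypotheses of $\mathcal H$ at each ratio of misclassification costs. This defines an effective distribution of conditional probabilities and a corresponding *threshold gap* (Section 3). Our main theorem is a general bound in terms of these gaps. We show that it is tight without a convexity assumption, and we identify two general situations in which the gaps are zero (Section 4).

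We next make the bound explicit for every margin-based loss (Section 5.1). Under noise conditions, we obtain the optimal constant in the adversarial bound of Frank (2025), a better exponent, and a bound that she conjectured (Section 5.2). When the decision threshold is tuned, we obtain an optimal bound that sharpens a theorem of Li and Telgarsky (2023) and extends it to restricted hypothesis sets (Section 5.3).

Finally, we consider linear functions and one-hidden-layer ReLU networks with unconstrained weights (Section 6). With or without an adversary, a margin-based loss $\Phi$ admits a distribution-independent bound with no additive term if and only if
$$\Phi(u)+\Phi(-u)\ge\Phi(-\infty)\quad\text{for all }u,\ \text{with strict inequality at }u=0 .$$

Appendix A discusses related work and the origin of our tools. The proofs are in Appendices B–F.

## 2. Preliminaries

Let $\mathcal D$ be the distribution of $(X,Y)\in\mathbb R^d\times\{-1,+1\}$. Write $p=\mathcal D(Y=1)$ and $\eta(x)=\mathcal D(Y=1\mid X=x)$. A hypothesis set $\mathcal H$ is a non-empty subset of $\mathcal H_{\rm all}$, the real Borel functions on $\mathbb R^d$. Fix a norm and a radius $\gamma\ge0$. The case $\gamma=0$ is the standard setting. The worst-case score of $h$ is
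$$s_h(x,+1)=\inf_{\|x'-x\|\le\gamma}h(x'),\qquad s_h(x,-1)=\sup_{\|x'-x\|\le\gamma}h(x').$$
It is universally measurable, and we integrate against the completion of $\mathcal D$.

A *monotone loss* has the form $\ell(h,x,y)=\varphi_y(s_h(x,y))$, where $\varphi_+\colon\mathbb R\to\mathbb R_+$ is non-increasing and $\varphi_-\colon\mathbb R\to\mathbb R_+$ is non-decreasing. Both are extended to $\pm\infty$ by their limits. We use three instances.

- The *margin-based loss* $\Phi(y\,s_h(x,y))$, denoted by $\Phi$. Throughout, $\Phi$ is continuous, non-increasing and not identically zero, with $\Phi(+\infty)=0$. For $\gamma>0$, this is the usual supremum-based loss.
- The *adversarial loss* $\ell_\gamma=1_{y\,s_h(x,y)\le0}$.
- For $\gamma=0$, the *zero-one loss* $\ell_{0-1}=1_{\operatorname{sign}h(x)\ne y}$, where $\operatorname{sign}0=+1$.

Other versions of $\ell_\gamma$ take the supremum outside the indicator or break ties. They are at most $\ell_\gamma$, and restricting to $\pm1$-valued functions shows that they have the same infimum over $\mathcal H_{\rm all}$. Our upper bounds for $\mathcal H_{\rm all}$ therefore apply to them too.

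Let $\mathcal R_\ell(h)=\mathbb E[\ell(h,X,Y)]$ and $\mathcal R^*_{\ell,\mathcal H}=\inf_{h\in\mathcal H}\mathcal R_\ell(h)$, which we assume finite. The *estimation error* is $\mathcal E_\ell(h)=\mathcal R_\ell(h)-\mathcal R^*_{\ell,\mathcal H}$. For real $u\le v$ and $\eta\in[0,1]$, set
$$\mathcal C_\ell(u,v,\eta)=\eta\varphi_+(u)+(1-\eta)\varphi_-(v),\qquad \mathcal C^*_\ell(\eta)=\inf_{z\in\mathbb R}\mathcal C_\ell(z,z,\eta),\qquad \Delta\mathcal C_\ell=\mathcal C_\ell-\mathcal C^*_\ell\ge0 .$$

When $\mathcal H$ contains the constants, the minimizability gap is $\mathcal M_{\ell,\mathcal H}=\mathcal R^*_{\ell,\mathcal H}-\mathbb E[\mathcal C^*_\ell(\eta(X))]$. Theorem 1 of Awasthi et al. (2022), with truncation parameter zero, then reads as follows. Let $\Psi$ be convex and non-decreasing with $\Psi(0)=0$. If $\Psi(\Delta\mathcal C_{\ell_2})\le\Delta\mathcal C_{\ell_1}$ at $(s_h(x,+1),s_h(x,-1),\eta(x))$ for all $h\in\mathcal H$ and all $x$, then
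$$\Psi\big(\mathcal E_{\ell_2}(h)+\mathcal M_{\ell_2,\mathcal H}\big)\le\mathcal E_{\ell_1}(h)+\mathcal M_{\ell_1,\mathcal H}.\tag{1}$$

## 3. Threshold gap definitions

For $c\in[0,1]$ and an event $A$, define
$$\operatorname{cost}_c(A)=(1-c)\,\mathcal D(A^{\mathsf c},Y=1)+c\,\mathcal D(A,Y=-1),\qquad k_c(\eta)=\min\{(1-c)\eta,\ c(1-\eta)\}.$$
A *ray* is one of the sets $\emptyset$, $[-\infty,\infty]$, $(\tau,\infty]$ and $[\tau,\infty]$, with $\tau\in\mathbb R$. A *law* is a probability measure $\nu$ on $[0,1]$, and we write $\nu[f]=\int f\,d\nu$.

**Definition 1 (Admissible law).** The *cost curve* of $\mathcal H$ is
$$V_{\mathcal H}(c)=\inf\big\{\operatorname{cost}_c(\{s_h\in J\}) : h\in\mathcal H,\ J\text{ a ray}\big\}.$$
A law $\nu$ is *admissible* if it has mean $p$ and $\nu[k_c]\le V_{\mathcal H}(c)$ for all $c$. When $\gamma=0$, it is *strongly admissible* if this still holds with $J$ ranging over all Borel sets.

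**Lemma 1.**

(a) There is a unique law $\mu_{\mathcal H}$ with mean $p$ and $\mu_{\mathcal H}[k_c]=V_{\mathcal H}(c)$ for all $c$. For $\gamma=0$, letting $J$ range over Borel sets likewise defines a law $\mu^0_{\mathcal H}$.

(b) Let $X'$ be an *attack*, that is, a random vector coupled with $(X,Y)$ so that $\|X'-X\|\le\gamma$ almost surely. The law of $\mathbb P(Y=1\mid X')$ is admissible. In particular, the law of $\eta(X)$ is admissible, and it is strongly admissible if $\gamma=0$.

(c) For every monotone loss $\ell$ and admissible $\nu$, we have $\mathcal R^*_{\ell,\mathcal H}\ge\mu_{\mathcal H}[\mathcal C^*_\ell]\ge\nu[\mathcal C^*_\ell]$.

**Definition 2 (Threshold gap).** For admissible $\nu$, let $\mathcal G_\ell(\nu)=\mathcal R^*_{\ell,\mathcal H}-\nu[\mathcal C^*_\ell]$. The *threshold gap* is $\mathcal G_{\ell,\mathcal H}=\mathcal G_\ell(\mu_{\mathcal H})$.

When $\mathcal H$ contains the constants, the minimizability gap is $\mathcal G_\ell(\nu)$ for $\nu$ the law of $\eta(X)$. Lemma 1 thus gives
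$$0\le\mathcal G_{\ell,\mathcal H}\le\mathcal M_{\ell,\mathcal H}.$$

## 4. General theorems

Let $\ell_1$ and $\ell_2$ be monotone losses, with $\ell_2$ bounded. For $\lambda\ge0$, define
$$\delta_\lambda(\eta)=\sup_{u\le v}\big\{\lambda\,\Delta\mathcal C_{\ell_2}(u,v,\eta)-\Delta\mathcal C_{\ell_1}(u,v,\eta)\big\}.$$

**Theorem 1 ($\Psi$-bound with threshold gaps).** For every $\mathcal H$, $\mathcal D$, admissible $\nu$, $h\in\mathcal H$ and $\lambda\ge0$,
$$\lambda\big(\mathcal E_{\ell_2}(h)+\mathcal G_{\ell_2}(\nu)\big)\le\mathcal E_{\ell_1}(h)+\mathcal G_{\ell_1}(\nu)+\nu[\delta_\lambda].\tag{2}$$
In particular, let $\Psi\colon\mathbb R_+\to(-\infty,\infty]$ be convex, non-decreasing and lower semicontinuous. If $\Psi(\Delta\mathcal C_{\ell_2}(u,v,\eta))\le\Delta\mathcal C_{\ell_1}(u,v,\eta)$ for $\nu$-almost every $\eta$ and all $u\le v$, then
$$\Psi\big(\mathcal E_{\ell_2}(h)+\mathcal G_{\ell_2}(\nu)\big)\le\mathcal E_{\ell_1}(h)+\mathcal G_{\ell_1}(\nu).\tag{3}$$
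If $\gamma=0$ and $\nu$ is strongly admissible, both statements hold with the pairs $u\le v$ restricted to $u=v$.

To compare with (1), suppose that $\mathcal H$ contains the affine functions. At each $x$, these realize every pair $u\le v$ when $\gamma>0$, and every pair $u=v$ when $\gamma=0$. Hence (1) is the special case of (3) in which $\nu$ is the law of $\eta(X)$.

The proof shows that (2) is strongest for $\nu=\mu_{\mathcal H}$, or for $\nu=\mu^0_{\mathcal H}$ in the restricted version. This choice implies (1) for each distribution and each hypothesis. Moreover, for $\gamma>0$, any $\Psi$ that satisfies the hypothesis of (1) for all distributions remains valid with $\mathcal G$ in place of $\mathcal M$.

The next theorem shows how much smaller $\mathcal G$ can be. It uses three notions.

- $\mathcal H$ is *affine-invariant* if $bh+b'\in\mathcal H$ for all $h\in\mathcal H$, $b\ge0$ and $b'\in\mathbb R$. Any architecture with an unconstrained affine output layer qualifies.
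- $\mathcal H$ is a *lattice* if it is also closed under pointwise maxima and minima. Examples are $\mathcal H_{\rm all}$, continuous functions, ReLU networks of unrestricted size and depth, and coordinatewise non-decreasing functions.
- A monotone loss is *decisive* if $\varphi_+(+\infty)=\varphi_-(-\infty)=0$, $\varphi_+(-\infty)=\varphi_-(+\infty)=L\in(0,\infty)$, and $\varphi_++\varphi_-\ge L$. Examples are $\ell_{0-1}$, $\ell_\gamma$, the $\rho$-margin loss and the shifted sigmoids $\Phi(u)=1/(1+e^{u-\tau})$ with $\tau\ge0$.

**Theorem 2 (Vanishing and estimation of threshold gaps).** The following hold for all $\gamma\ge0$ and all distributions.

(a) If $\mathcal H$ is a lattice, then $\mathcal G_{\ell,\mathcal H}=0$ for every monotone loss.

(b) If $\mathcal H$ is affine-invariant and $\ell$ is decisive, then $\mathcal G_{\ell,\mathcal H}=0$ and $\mathcal R^*_{\ell,\mathcal H}=2L\,V_{\mathcal H}(1/2)$.

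(c) Let $\ell$ be a monotone loss bounded by $L$. Suppose that two distributions differ by at most $\epsilon$ on all events $\{Y=1,s_h\notin J\}$ and $\{Y=-1,s_h\in J\}$, with $h\in\mathcal H$ and $J$ a ray. Then their threshold gaps differ by at most $4L\epsilon$.

For a lattice, (3) with $\nu=\mu_{\mathcal H}$ therefore becomes
$$\Psi(\mathcal E_{\ell_2}(h))\le\mathcal E_{\ell_1}(h).\tag{4}$$
By (c), the empirical threshold gap converges at the usual VC rate whenever these events form a VC class.

**Theorem 3 (Tightness).** Let $\gamma>0$ and $\mathcal H=\mathcal H_{\rm all}$.

(a) For every finitely supported law $\nu$, there is a distribution with $\mu_{\mathcal H}=\nu$ and $\sup_h\{\lambda\mathcal E_{\ell_2}(h)-\mathcal E_{\ell_1}(h)\}=\nu[\delta_\lambda]$ for all $\lambda\ge0$.

(b) Let $\Psi$ be non-decreasing and lower semicontinuous, but not necessarily convex. If (4) holds for all $\mathcal D$ and $h$, then $\Psi\le\Psi_0$ for a function $\Psi_0$ that satisfies the hypothesis of Theorem 1 at every $\eta$.

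## 5. Guarantees for the zero-one and adversarial losses

In this section, $\ell_1=\Phi$ and $\ell_2=\ell_\gamma$ with $\gamma\ge0$. For affine-invariant $\mathcal H$, Theorem 2(b) gives $\mathcal E_{\ell_{0-1}}\le\mathcal E_{\ell_0}$, so the upper bounds also cover $\ell_{0-1}$. Let
$$\xi(\eta)=\Phi(0)-\mathcal C^*_\Phi(\eta).$$
This function is non-negative, continuous, convex and symmetric about $1/2$. It is therefore non-decreasing on $[1/2,1]$.

### 5.1 General hypothesis sets

**Theorem 4 (Distribution-independent bound).** For $t\in[0,1]$, define
$$\mathcal T_\Phi(t)=t\min_{\max\{t,1/2\}\le\eta\le1}\frac{\xi(\eta)}{\eta}.$$
For every $\mathcal H$, $\mathcal D$ and $h\in\mathcal H$,
$$\mathcal T_\Phi\big(\mathcal E_{\ell_\gamma}(h)\big)\le\mathcal E_\Phi(h)+\mathcal G_{\Phi,\mathcal H}.$$
If $\gamma>0$ and $\mathcal H$ contains the affine functions, then $\mathcal T_\Phi(t)$ is the infimum of the right-hand side over all $(\mathcal D,h)$ with $\mathcal E_{\ell_\gamma}(h)=t$.

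For $\mathcal H_{\rm all}$, the gap is zero. Thus $\mathcal T_\Phi$ is the exact adversarial counterpart of the $\psi$-transform of Bartlett et al. (2006).

### 5.2 Guarantees under noise conditions

**Corollary 1.** Let $\alpha\in[0,1/2]$ satisfy $\xi(1/2+\alpha)>0$, and let $\kappa_\alpha=\max_{1/2+\alpha\le\eta\le1}\eta/\xi(\eta)$. For every admissible $\nu$ and $h\in\mathcal H$,
$$\mathcal E_{\ell_\gamma}(h)\le\kappa_\alpha\big(\mathcal E_\Phi(h)+\mathcal G_\Phi(\nu)\big)+\big(\tfrac12+\alpha\big)\,\nu\big(|\eta-\tfrac12|<\alpha\big).\tag{5}$$
For $\gamma>0$ and $\mathcal H=\mathcal H_{\rm all}$, the constant $\kappa_\alpha$ is optimal, even among cases where both additive terms vanish. If $\Phi$ is convex, then $\kappa_\alpha=(1/2+\alpha)/\xi(1/2+\alpha)$.

Frank and Niles-Weed (2024) prove that the maximum of $\mathbb E[\mathcal C^*_\Phi(\mathbb P(Y=1\mid X'))]$ over attacks is attained and equals $\mathcal R^*_{\Phi,\mathcal H_{\rm all}}$. Take $\mathcal H=\mathcal H_{\rm all}$ and let $\nu$ be the law associated with any such optimal attack. Then $\mathcal G_\Phi(\nu)=0$, and (5) improves three results of Frank (2025).

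1. When $\nu(|\eta-1/2|<\alpha)=0$, her Theorem 9 has the constant $1/\xi(1/2+\alpha)$, and she leaves open a factor of at most two. The optimal constant is $\kappa_\alpha$.
2. Her Theorem 10 is (5) with that larger constant, assuming that the attack is induced by transport maps. She conjectures that this assumption is unnecessary, and (5) confirms it for that theorem.
3. Suppose that $\nu(|\eta-1/2|<\alpha)=O(\alpha^\beta)$ and $\xi(1/2+\alpha)=\Omega(\alpha^s)$. Taking $\alpha=\mathcal E_\Phi(h)^{1/(\beta+s)}$ gives $\mathcal E_{\ell_\gamma}(h)=O(\mathcal E_\Phi(h)^{\beta/(\beta+s)})$. For the logistic loss and $\beta=1$, the exponent is $1/3$. Her Theorem 11 gives $1/4$, with a logarithmic factor.

**Example.** Put mass $3/4$ on a positive point and mass $1/4$ on a distinct negative point within distance $2\gamma$. Use the hinge loss and any $\mathcal H$ containing the constants. The attack that merges the two points shows that $\mu_{\mathcal H}$ is the point mass at $3/4$, so $\mathcal G_{\Phi,\mathcal H}=0$. In contrast, $\mathcal M_{\Phi,\mathcal H}=1/2$ and $\mathcal M_{\ell_\gamma,\mathcal H}=1/4$. The Massart bound of Awasthi et al. (2022) gives $\mathcal E_{\ell_\gamma}\le\mathcal E_\Phi+1/4$, whereas (5) gives $\mathcal E_{\ell_\gamma}\le\frac32\mathcal E_\Phi$.

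### 5.3 Guarantees with a tuned threshold

For convex $\Phi$, the function $\mathcal T_\Phi$ vanishes on $[0,1/2]$. Tuning the threshold removes this obstruction without any noise condition.

**Theorem 5 (Tuned threshold).** Let $\mathcal H$ be affine-invariant. For $h\in\mathcal H$, let $t=\inf_{b\ge0,\,b'\in\mathbb R}\mathcal E_{\ell_\gamma}(bh+b')$. Then $t\le1/2$ and
$$\mathcal C^*_\Phi(\tfrac12)-\mathcal C^*_\Phi(\tfrac12+t)\le\mathcal E_\Phi(h)+\mathcal G_{\Phi,\mathcal H}.$$
If $\mathcal H$ contains the affine functions, the left-hand side is optimal for every $t\in[0,1/2]$.

The left-hand side is $2t$ for the hinge loss, $4t^2$ for the squared hinge loss and $1-\sqrt{1-4t^2}$ for the exponential loss.

For $\mathcal H_{\rm all}$ and differentiable convex $\Phi$ with $\xi(\eta)\ge(|2\eta-1|/c)^s$, Li and Telgarsky (2023, Theorem 3.3) prove $t\le3^{1-1/s}\frac c2\mathcal E_\Phi(h)^{1/s}$. Theorem 5 removes the factor $3^{1-1/s}$.

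## 6. Linear hypotheses and one-hidden-layer ReLU networks

Let $\mathcal H_{\rm lin}=\{x\mapsto w\cdot x+b\}$ and $\mathcal H_{\rm NN}=\{x\mapsto b_0+\sum_{j=1}^nu_j(w_j\cdot x+b_j)_+\}$. The width $n\ge1$ is fixed and all parameters are unconstrained. Let the target $\ell$ be $\ell_{0-1}$ if $\gamma=0$ and $\ell_\gamma$ if $\gamma>0$.

A *gap-free bound* is an inequality $\mathcal E_\ell(h)\le\Gamma(\mathcal E_\Phi(h))$ valid for all $\mathcal D$ and all $h\in\mathcal H$, where $\Gamma(0)=0$ and $\Gamma$ is continuous at $0$.

**Theorem 6 (Characterization of gap-free bounds).** Let $\mathcal H$ be $\mathcal H_{\rm lin}$ or $\mathcal H_{\rm NN}$, in any dimension, and let $\gamma\ge0$.

(a) A gap-free bound exists if and only if $\Phi$ is decisive and $2\Phi(0)>\Phi(-\infty)$.

(b) Let $\Phi$ be decisive, scaled so that $\Phi(-\infty)=1$, and let $a=\Phi(0)$. For every $t\in[0,1]$,
$$\inf_{(\mathcal D,h):\ \mathcal E_\ell(h)=t}\mathcal E_\Phi(h)=\begin{cases}\max\big\{(2a-1)t,\ \tfrac12\big((1+a)t-(1-a)\big)\big\},&\gamma=0,\\[2pt]\max\big\{(2a-1)t,\ t-(1-a)\big\},&\gamma>0.\end{cases}$$

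Thus either there is no gap-free bound, or there is a linear one with optimal constant $1/(2\Phi(0)-\Phi(-\infty))$. For example, the smooth loss $1/(1+e^{u-\tau})$ with $\tau>0$ satisfies
$$\mathcal E_\ell(h)\le\coth(\tau/2)\,\mathcal E_\Phi(h)$$
under every distribution. By Theorems 2(b) and 4, this inequality holds for every affine-invariant hypothesis set.

Bound (1) does not yield this conclusion. For this loss, both minimizability gaps equal the same number $M$, and any distribution-independent $\Psi$ in (1) satisfies $\Psi(t)\le at$ on $[0,1]$. Even when $\mathcal E_\Phi(h)=0$, (1) therefore allows $\mathcal E_\ell(h)=(1/a-1)M$.

Positive norm constraints on $w$ and $b$ do not change the cost curve of $\mathcal H_{\rm lin}$. For decisive $\Phi$, the threshold gap of the constrained class is thus exactly the surrogate risk lost to the constraints. It tends to zero as they are relaxed.

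## 7. Conclusion

For monotone losses in binary classification, minimizability gaps can be replaced with threshold gaps. This yields optimal bounds with no additive term for adversarial classification over all measurable functions, and a complete list of the margin-based losses that admit such bounds for linear models and shallow ReLU networks.

Our comparison with (1) assumes that $\mathcal H$ contains the affine functions, so we do not subsume the norm-dependent transformations of Awasthi et al. (2022). We also leave the multi-class case open.

## Appendix A. Related work

The framework and the conditional-regret hypothesis of Theorem 1 are due to Awasthi et al. (2022). Mao et al. (2024) study the growth rate of such bounds and their minimizability gaps. Mao et al. (2025) allow instance-dependent factors. Both retain the minimizability gaps. The use of convex envelopes, as in Theorem 3(b), goes back to Bartlett et al. (2006) and Steinwart (2007).

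For adversarial classification over $\mathcal H_{\rm all}$, Meunier et al. (2022) showed that convex losses fail and studied shifted sigmoids. Frank and Niles-Weed (2023) characterized consistency by $\xi(1/2)>0$. The closest quantitative results are those of Frank (2025) and Li and Telgarsky (2023), compared with ours in Section 5.

Theorem 2(a) extends known structure to all lattices. For $\mathcal H_{\rm all}$, Frank and Niles-Weed (2024) obtain a loss-independent conditional probability by duality, and Li and Telgarsky (2023) assemble a surrogate minimizer from cost-sensitive classifiers. For monotone functions, the corresponding fact is classical in isotonic regression (Barlow et al., 1972). Gibbs and Tibshirani (2025) merge best-in-class cost-sensitive classifiers for omniprediction.

The failure of convex losses for linear predictors is known (Ben-David et al., 2012). The positive part of Theorem 6 is elementary when $\Phi(0)=\Phi(-\infty)$, which includes the $\rho$-margin case of Awasthi et al. (2022). Losses whose minimal conditional risk is proportional to $\min\{\eta,1-\eta\}$ play a special role in Nguyen et al. (2009) and Kitagawa et al. (2021). The hinge case of Theorem 5 is essentially the threshold rounding of Kalai et al. (2008).

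Our proofs use several classical tools: cost curves (Drummond and Holte, 2006), the decomposition of losses into cost-weighted errors (Schervish, 1989; Reid and Williamson, 2011), the comparison of experiments (Blackwell, 1953), and the pooling of adjacent violators (Ayer et al., 1955).

## Appendix B. Proof of Lemma 1

We first record a standard comparison principle.

**Lemma 2.** Let $\mu$ and $\nu$ be laws with the same mean and with $\mu[k_c]\ge\nu[k_c]$ for all $c$. Then $\mu[Q]\ge\nu[Q]$ whenever $Q$ is an infimum of affine functions.

*Proof.* The function $k_c(\eta)=\min\{\eta,c\}-c\eta$ has a single concave kink, at $c$. A minimum of finitely many affine functions is therefore an affine function plus a non-negative combination of functions $k_c$, and the claim holds for it. Passing to a countable dense subfamily, a general $Q$ is a decreasing limit of such minima. Monotone convergence concludes. ∎

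**Part (a).** The function $V_{\mathcal H}$ is concave, being an infimum of affine functions of $c$. The two trivial rays give $0\le V_{\mathcal H}(c)\le k_c(p)$. Thus $W(c)=V_{\mathcal H}(c)+pc$ is concave, with $pc\le W(c)\le\min\{p,c\}$.

It follows that $W$ is continuous on $[0,1]$, with $W(0)=0$ and $W(1)=p$. Its right derivative is non-increasing, right-continuous and $[0,1]$-valued. Define $\mu_{\mathcal H}((c,1])=W'(c+)$ for $0\le c<1$. Then $\mu_{\mathcal H}[\min\{\cdot,c\}]=W(c)$, which is equivalent to the two required identities. Differentiating this identity proves uniqueness. The same argument applies with Borel sets $J$.

**Part (b).** We have $s_h(X,+1)\le h(X')\le s_h(X,-1)$. Hence, for every ray $J$,
$$\operatorname{cost}_c(\{s_h\in J\})\ge\operatorname{cost}_c(\{h(X')\in J\})\ge\mathbb E\big[k_c(\mathbb P(Y=1\mid X'))\big],$$
where the last step conditions on $X'$. If $\gamma=0$, the first step is an equality for every Borel set $J$.

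**Part (c).** The second inequality follows from Lemma 2. For the first, fix $h\in\mathcal H$.

Suppose first that $\varphi_\pm$ take finitely many values. Partition $[-\infty,\infty]$ into finitely many intervals, each meeting $\mathbb R$, on which both are constant. Their non-null preimages under $s_h$ form ordered blocks. Block $j$ has mass $m_j$, a fraction $\eta_j$ of positive labels, and a representative real score $z_j$, with $z_j<z_{j+1}$. Then $\mathcal R_\ell(h)=\sum_jm_j\mathcal C_\ell(z_j,z_j,\eta_j)$.

Suppose that $\eta_j>\eta_{j+1}$. By monotonicity of $\varphi_\pm$, the function
$$D(\eta)=\mathcal C_\ell(z_{j+1},z_{j+1},\eta)-\mathcal C_\ell(z_j,z_j,\eta)$$
is non-increasing. If $D(\eta_j)\le0$, merge the two blocks and give them the score $z_{j+1}$. Otherwise $D(\eta_{j+1})>0$, and we merge them with the score $z_j$. Neither operation increases the sum.

After finitely many merges, the $\eta_j$ are non-decreasing. Let $\nu'$ put mass $m_j$ at $\eta_j$. It has mean $p$, and $\mathcal R_\ell(h)\ge\nu'[\mathcal C^*_\ell]$. The union of the blocks with $\eta_j>c$ has cost $\nu'[k_c]$. Up to a null set, it equals $\{s_h\in J\}$ for a ray $J$. Hence $\nu'[k_c]\ge V_{\mathcal H}(c)$, and Lemma 2 gives $\mathcal R_\ell(h)\ge\mu_{\mathcal H}[\mathcal C^*_\ell]$.

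For general $\ell$, apply this to the losses $\ell^{(n)}$ given by $\min\{n,2^{-n}\lfloor2^n\varphi_\pm\rfloor\}$, which increase to $\varphi_\pm$. If $\omega$ is the smallest positive number among $\eta$ and $1-\eta$, then
$$\mathcal C^*_{\ell^{(n)}}(\eta)\ge\min\{n\omega,\ \mathcal C^*_\ell(\eta)-2^{-n}\}.$$
Thus $\mathcal C^*_{\ell^{(n)}}$ increases to $\mathcal C^*_\ell$, and monotone convergence concludes. ∎

## Appendix C. Proof of Theorem 1 and Theorem 3

### C.1 Theorem 1

Let $\varphi^i_\pm$ define $\ell_i$, and put
$$Q_\lambda(\eta)=\inf_{u\le v}\big\{\mathcal C_{\ell_1}(u,v,\eta)-\lambda\mathcal C_{\ell_2}(u,v,\eta)\big\}=\mathcal C^*_{\ell_1}(\eta)-\lambda\mathcal C^*_{\ell_2}(\eta)-\delta_\lambda(\eta).$$
Since $\mathcal E_\ell(h)+\mathcal G_\ell(\nu)=\mathcal R_\ell(h)-\nu[\mathcal C^*_\ell]$, inequality (2) is equivalent to
$$\mathcal R_{\ell_1}(h)-\lambda\mathcal R_{\ell_2}(h)\ge\nu[Q_\lambda].\tag{6}$$

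The difference $\ell_1-\lambda\ell_2$ need not be monotone, so we pass to its monotone envelope:
$$\bar\varphi_+(z)=\inf_{u\le z}(\varphi^1_+-\lambda\varphi^2_+)(u),\qquad\bar\varphi_-(z)=\inf_{v\ge z}(\varphi^1_--\lambda\varphi^2_-)(v).$$
These functions are bounded below because $\ell_2$ is bounded. Up to an additive constant, they define a monotone loss $\bar\ell$. By construction, $\bar\ell\le\ell_1-\lambda\ell_2$ and $\mathcal C^*_{\bar\ell}=Q_\lambda$. Lemma 1(c) now gives
$$\mathcal R_{\ell_1}(h)-\lambda\mathcal R_{\ell_2}(h)\ge\mathcal R_{\bar\ell}(h)\ge\mu_{\mathcal H}[Q_\lambda]\ge\nu[Q_\lambda].$$
This proves (6) and shows that $\mu_{\mathcal H}$ is the best choice of $\nu$.

Next, let $\gamma=0$, let $\nu$ be strongly admissible, and restrict the infimum defining $Q_\lambda$ to $u=v$. Write $\mathbb P(Y=1\mid h(X))=g(h(X))$ with $g$ Borel, and let $\nu_h$ be the law of this variable. The Borel set $J=\{g>c\}$ has cost $\nu_h[k_c]$, so $\nu_h[k_c]\ge\mu^0_{\mathcal H}[k_c]\ge\nu[k_c]$. Conditioning on $h(X)$ and applying Lemma 2 gives
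$$\mathcal R_{\ell_1}(h)-\lambda\mathcal R_{\ell_2}(h)\ge\nu_h[Q_\lambda]\ge\mu^0_{\mathcal H}[Q_\lambda]\ge\nu[Q_\lambda].$$

Finally, $\Psi$ is the supremum of its affine minorants $t\mapsto\lambda t-b$ with $\lambda\ge0$. For each of them, the hypothesis gives $\delta_\lambda\le b$ $\nu$-almost everywhere. Substituting in (2) and taking the supremum yields (3). ∎

### C.2 Theorem 3

**Part (a).** Let $\nu$ put mass $m_j$ at $\eta_j$. Place mass $m_j$ at points $x_j$ more than $2\gamma$ apart, with $\eta(x_j)=\eta_j$. A Borel function can realize any pairs $u_j\le v_j$ as its extreme values on these disjoint balls. Hence $\mu_{\mathcal H}=\nu$, and such a function satisfies
$$\mathcal E_{\ell_i}(h)=\sum_jm_j\,\Delta\mathcal C_{\ell_i}(u_j,v_j,\eta_j),\qquad i=1,2.\tag{7}$$
Optimizing each pair shows that the supremum is at least $\nu[\delta_\lambda]$. The reverse inequality is (2), since both gaps vanish.

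**Part (b).** Let $S$ be the set of pairs $(\Delta\mathcal C_{\ell_2},\Delta\mathcal C_{\ell_1})$ over all $u\le v$ and $\eta$. Let $K$ be the closure of
$$\{(t,e): 0\le t\le t',\ e\ge e'\text{ for some }(t',e')\in\operatorname{conv}S\}.$$
Then $K$ is the epigraph of a convex, non-decreasing, lower semicontinuous function $\Psi_0$. Since $S\subseteq K$, this function satisfies the hypothesis of Theorem 1.

By (7), in which the $\eta_j$ need not be distinct, every point of $\operatorname{conv}S$ is a pair of estimation errors. The epigraph of $\Psi$ thus contains $\operatorname{conv}S$. By monotonicity and lower semicontinuity, it contains $K$. Hence $\Psi\le\Psi_0$. ∎

## Appendix D. Proof of Theorem 2

The function $\mathcal C^*_\ell$ is a decreasing limit of functions $P(\eta)=\min_{z\in Z}\mathcal C_\ell(z,z,\eta)$ with $Z$ finite. Fix such a $P$ and discard redundant scores. The slope $\varphi_+(z)-\varphi_-(z)$ is non-increasing in $z$. The remaining scores $z_0<\dots<z_n$ are therefore optimal on consecutive intervals, separated by points $0<c_1<\dots<c_n<1$. Consecutive lines differ by $w_i(c_i-\eta)$ with $w_i>0$, that is,
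$$\varphi_+(z_{i-1})-\varphi_+(z_i)=w_i(1-c_i),\qquad\varphi_-(z_i)-\varphi_-(z_{i-1})=w_ic_i.$$
Put $r_0=p\varphi_+(z_n)+(1-p)\varphi_-(z_0)$. For any random index $N\in\{0,\dots,n\}$, telescoping gives
$$\mathbb E[\varphi_Y(z_N)]=r_0+\sum_iw_i\operatorname{cost}_{c_i}(\{N\ge i\}),\qquad\mu_{\mathcal H}[P]=r_0+\sum_iw_iV_{\mathcal H}(c_i).\tag{8}$$

**Part (a).** It suffices to prove $\mathcal R^*_{\ell,\mathcal H}\le\mu_{\mathcal H}[P]$. If $n=0$, a constant hypothesis does this. Otherwise, fix $\epsilon>0$ and choose events $A_i=\{s_{h_i}\in J_i\}$ with $\operatorname{cost}_{c_i}(A_i)\le V_{\mathcal H}(c_i)+\epsilon$. Let $N=\sum_i1_{A_i}$ and $B_i=\{N\ge i\}$.

We have $\sum_i1_{B_i}=\sum_i1_{A_i}$. Since the $c_i$ increase, we also have $\sum_ic_i1_{B_i}\le\sum_ic_i1_{A_i}$. The identity $\operatorname{cost}_c(A)=(1-c)p-\mathcal D(A,Y=1)+c\mathcal D(A)$ then gives
$$\sum_i\operatorname{cost}_{c_i}(B_i)\le\sum_iV_{\mathcal H}(c_i)+n\epsilon.\tag{9}$$

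Let $F\colon[0,1]^n\to\mathbb R$ be built from the coordinates by maxima, minima and non-decreasing affine maps of one variable. We claim that, for any monotone loss $\ell'$ with functions $\varphi'_\pm$,
$$\mathcal R^*_{\ell',\mathcal H}\le\mathbb E\big[\varphi'_Y(F(1_{A_1},\dots,1_{A_n}))\big].\tag{10}$$
To see this, let $r_{i,m}(s)$ be $m(s-\tau)$ clipped to $[0,1]$ if $J_i=(\tau,\infty]$. If $J_i=[\tau,\infty]$, clip $1+m(s-\tau)$ instead. For a trivial ray, use the constant $1_{J_i}$. For each $s$, we have $r_{i,m}(s)=1_{J_i}(s)$ for all large $m$.

The functions $f_m=F(r_{1,m}\circ h_1,\dots,r_{n,m}\circ h_n)$ lie in $\mathcal H$ and are uniformly bounded. Since $F$ and the $r_{i,m}$ are non-decreasing, for each $(x,y)$ and all large $m$,
$$y\,s_{f_m}(x,y)\ge y\,F\big(1_{A_1}(x,y),\dots,1_{A_n}(x,y)\big).$$
The reverse Fatou lemma proves (10).

Apply (10) to $F_i(b)=\max_{|I|=i}\min_{j\in I}b_j$, with $\varphi'_+(u)=(1-c_i)1_{u\le1/2}$ and $\varphi'_-(u)=c_i1_{u>1/2}$. This gives $V_{\mathcal H}(c_i)\le\operatorname{cost}_{c_i}(B_i)$ for every $i$. Together with (9), it yields $\operatorname{cost}_{c_i}(B_i)\le V_{\mathcal H}(c_i)+n\epsilon$ for every $i$.

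Now apply (10) to $\ell$ and $F=\max_i\{z_0+(z_i-z_0)F_i\}$, whose value at the indicators is $z_N$. By (8),
$$\mathcal R^*_{\ell,\mathcal H}\le\mu_{\mathcal H}[P]+n\epsilon\sum_iw_i.$$
Letting $\epsilon\to0$ proves the claim.

**Part (b).** For a decisive loss, $\mathcal C_\ell(z,z,\eta)\ge L\min\{\eta,1-\eta\}$, with equality in the limit $z\to+\infty$ or $z\to-\infty$. Thus $\mathcal C^*_\ell=2Lk_{1/2}$ and $\mu_{\mathcal H}[\mathcal C^*_\ell]=2LV_{\mathcal H}(1/2)$.

Given $h$ and a ray $J$, take $f_m=m(h-\tau)-\sqrt m$ if $J=(\tau,\infty]$, and $f_m=m(h-\tau)+\sqrt m$ if $J=[\tau,\infty]$. For the trivial rays, take $f_m=\pm m$. Then $s_{f_m}$ tends to $+\infty$ on $\{s_h\in J\}$ and to $-\infty$ elsewhere. By dominated convergence, $\mathcal R_\ell(f_m)\to2L\operatorname{cost}_{1/2}(\{s_h\in J\})$. Hence $\mathcal R^*_{\ell,\mathcal H}\le2LV_{\mathcal H}(1/2)$, and Lemma 1(c) gives equality.

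**Part (c).** Write $\mathcal R_\ell(h)=\sum_y\int_0^L\mathcal D(Y=y,\varphi_y(s_h)>t)\,dt$. This shows that $\mathcal R^*_{\ell,\mathcal H}$ changes by at most $2L\epsilon$.

Each of $p$, $1-p$ and $V_{\mathcal H}(c)$ changes by at most $\epsilon$. Their coefficients in (8) are non-negative and sum to $\varphi_+(z_0)+\varphi_-(z_n)\le2L$. Thus $\mu_{\mathcal H}[P]$, and in the limit $\mu_{\mathcal H}[\mathcal C^*_\ell]$, changes by at most $2L\epsilon$. ∎

## Appendix E. Proof of Theorem 4, Corollary 1 and Theorem 5

**Lemma 3.** Let $\bar\eta=\max\{\eta,1-\eta\}$. For all $u\le v$, there is $\theta\in[0,1]$ with
$$\Delta\mathcal C_{\ell_\gamma}(u,v,\eta)=\theta\bar\eta\qquad\text{and}\qquad\Delta\mathcal C_\Phi(u,v,\eta)\ge\theta\,\xi(\eta).$$

*Proof.* By symmetry, assume $\eta\ge1/2$. If $u>0$, take $\theta=0$. If $u\le0\le v$, take $\theta=1$, since then $\mathcal C_{\ell_\gamma}=1$ and $\mathcal C_\Phi\ge\Phi(0)$. If $v<0$, the target regret is $2\eta-1$. Take $\theta=(2\eta-1)/\eta$. Then
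$$\begin{aligned}\mathcal C_\Phi(u,v,\eta)&\ge\eta\Phi(v)+(1-\eta)\Phi(-v)\\&=\theta\Phi(v)+(1-\theta)\big[\eta\Phi(-v)+(1-\eta)\Phi(v)\big]\\&\ge\theta\Phi(0)+(1-\theta)\mathcal C^*_\Phi(\eta).\qquad∎\end{aligned}$$

### E.1 Theorem 4

We have $\mathcal T_\Phi(t)=\min\{\theta\xi(\eta):\theta\in[0,1],\ \eta\in[1/2,1],\ \theta\eta=t\}$. This is the lower boundary of the compact convex hull of the origin and the graph of $\xi$ on $[1/2,1]$. It is therefore convex and lower semicontinuous. Being non-negative and zero at $0$, it is non-decreasing.

Extend $\mathcal T_\Phi$ by $+\infty$ beyond $1$. By Lemma 3, it satisfies the hypothesis of Theorem 1. Take $\nu=\mu_{\mathcal H}$ in (3) and drop the non-negative target gap to obtain the bound.

For tightness, let $(\theta,\eta)$ attain the minimum. Put mass $\theta$ at the origin, with conditional probability $\eta$. Put mass $1-\theta$ at $(\epsilon^{-2},0,\dots,0)$, with label $+1$. Let $h(x)=\epsilon x_1$, where $x_1$ is the first coordinate.

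For small $\epsilon$, we have $\mathcal R_{\ell_\gamma}(h)=\theta$. A positive constant attains the optimal risk $\theta(1-\eta)$, so $\mathcal E_{\ell_\gamma}(h)=t$. By Lemma 1,
$$\mathcal E_\Phi(h)+\mathcal G_{\Phi,\mathcal H}\le\mathcal R_\Phi(h)-\theta\mathcal C^*_\Phi(\eta).$$
As $\epsilon\to0$, the right-hand side tends to $\theta\xi(\eta)=\mathcal T_\Phi(t)$. ∎

### E.2 Corollary 1

Lemma 3 gives $\delta_\lambda(\eta)\le(\lambda\bar\eta-\xi(\eta))_+$. Take $\lambda=1/\kappa_\alpha$. This upper bound is zero if $|\eta-1/2|\ge\alpha$, and at most $\lambda(1/2+\alpha)$ otherwise. Then (2) yields (5).

For optimality, use the construction of E.1 with $\theta=1$ and with $\eta$ attaining $\kappa_\alpha$. Take $\nu$ to be the point mass at $\eta$, which is the law of the trivial attack. Both additive terms vanish, $\mathcal E_{\ell_\gamma}(h)=\eta$, and $\mathcal E_\Phi(h)\to\xi(\eta)$.

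If $\Phi$ is convex, then $\xi(1/2)=0$. By convexity of $\xi$, the ratio $\xi(\eta)/(\eta-1/2)$ is non-decreasing on $(1/2,1]$, and hence so is $\xi(\eta)/\eta$. This gives the formula for $\kappa_\alpha$. ∎

### E.3 Theorem 5

Let $\mathcal H'=\{bh+b':b\ge0,\ b'\in\mathbb R\}\subseteq\mathcal H$. Some constant has adversarial risk at most $1/2$, so $t\le1/2$. For $r\in[0,1/2]$, put
$$P_r(\eta)=k_{1/2-r}(\eta)+k_{1/2+r}(\eta)=\min\{\eta,\ 1-\eta,\ \tfrac12-r\}.$$
Theorem 2(b) gives $\mu_{\mathcal H'}[P_0]-\mu_{\mathcal H}[P_0]=t$. Since $P_0-r\le P_r\le P_0$ and $V_{\mathcal H'}\ge V_{\mathcal H}$,
$$\mu_{\mathcal H'}[P_r]-\mu_{\mathcal H}[P_r]\ge(t-r)_+=P_r(\tfrac12)-P_r(\tfrac12+t).$$

Every concave piecewise affine function symmetric about $1/2$ is a constant plus a non-negative combination of the $P_r$. The function $\mathcal C^*_\Phi$ is a decreasing limit of such functions. Therefore
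$$\mu_{\mathcal H'}[\mathcal C^*_\Phi]-\mu_{\mathcal H}[\mathcal C^*_\Phi]\ge\mathcal C^*_\Phi(\tfrac12)-\mathcal C^*_\Phi(\tfrac12+t).$$
Lemma 1(c) gives $\mathcal R_\Phi(h)\ge\mu_{\mathcal H'}[\mathcal C^*_\Phi]$, which proves the bound.

For tightness, take two equally likely points more than $2\gamma$ apart, with conditional probabilities $1/2\pm t$. An affine function separates their balls, so $\mu_{\mathcal H}$ is the law of $\eta(X)$. Every constant $h$ has tuned estimation error $t$, and the infimum of $\mathcal R_\Phi$ over constants is $\mathcal C^*_\Phi(1/2)$. ∎

## Appendix F. Proof of Theorem 6

All the distributions constructed here lie on the first coordinate axis. On this axis, each hypothesis is continuous and piecewise affine with at most $n$ breakpoints, where $n=0$ for $\mathcal H_{\rm lin}$.

### F.1 Part (b)

Here $1/2\le a\le1$, $\mathcal G_{\Phi,\mathcal H}=0$, and $\xi(\eta)=\eta-(1-a)$ on $[1/2,1]$. Hence $\mathcal T_\Phi(t)=\max\{(2a-1)t,\ t-(1-a)\}$, and Theorem 4 settles the case $\gamma>0$. From now on, let $\gamma=0$.

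**Lower bound.** Let $t=\mathcal E_{\ell_{0-1}}(h)$. Theorem 4 gives $\mathcal E_\Phi(h)\ge(2a-1)t$. By Theorem 2(b), the two losses have the same best-in-class risk $r$.

As $\epsilon\downarrow0$, the zero-one risk of $-h-\epsilon$ tends to $1-(r+t)$. This limit is at least $r$, so $r\le(1-t)/2$. Since the surrogate loss is at least $a\,\ell_{0-1}$,
$$\mathcal E_\Phi(h)\ge a(r+t)-r\ge\tfrac12\big((1+a)t-(1-a)\big).$$

**Attainment.** Let $K$ be the largest number of strict sign changes of a hypothesis along the axis, so that $1\le K\le n+1$. Choose $g\in\mathcal H$ with alternating strict signs at points $x_0<\dots<x_K$. Take $\epsilon>0$ with $2\epsilon^2<\min_j|g(x_j)|$. By continuity, there are points $x_{j-1}<x_j'<x_j''<x_j$ with
$$g(x_j')=\epsilon^2\operatorname{sign}g(x_{j-1}),\qquad g(x_j'')=\epsilon^2\operatorname{sign}g(x_j).$$
Label each $x_j$ by $\operatorname{sign}g$, and each new point by $-\operatorname{sign}g$. The resulting $3K+1$ labels alternate.

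Fix $q\in[0,1]$. Give mass $q/(2K)$ to each new point, mass $(1-q)/K$ to each of $x_1,\dots,x_{K-1}$, and mass $(1-q)/(2K)$ to each of $x_0$ and $x_K$.

The predictions of any hypothesis change at most $K$ times along these points, since zeros can be removed by a small positive shift. Thus at least $2K$ of the $3K$ adjacent pairs contain an error. Let $w=\min\{q/(2K),(1-q)/K\}$. Each point has mass at least $w/2$ times the number of adjacent pairs that contain it. Therefore $r\ge Kw=\min\{q/2,1-q\}$. The hypotheses $g+2\epsilon^2$ and $-g$ show that equality holds.

For $h=g/\epsilon$, we have $\mathcal R_{\ell_{0-1}}(h)=q$, and $\mathcal R_\Phi(h)\to aq$ as $\epsilon\to0$. There are two cases.

- If $q\le2/3$, then $t=q/2$ and $\mathcal E_\Phi(h)\to(2a-1)t$.
- If $q\ge2/3$, then $t=2q-1$ and $\mathcal E_\Phi(h)\to\frac12((1+a)t-(1-a))$.

Together they cover all $t\in[0,1]$. ∎

### F.2 Part (a)

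For decisive $\Phi$, part (b) gives a gap-free bound if $a>1/2$ and rules one out if $a=1/2$.

Suppose that $\Phi$ is not decisive. Then $m=\inf_u\{\Phi(u)+\Phi(-u)\}$ is smaller than $\Phi(-\infty)$, which may be infinite. Choose $m'>m$ and $U\ge1$ with $\Phi(-U)\ge m'$. Then choose $\theta\in(0,1)$ and $e_0>0$ such that
$$\frac{1-\theta}2\Big(m+\frac{m'-m}{16}\Big)>\frac m2+e_0.\tag{11}$$
We construct hypotheses with arbitrarily small surrogate estimation error and with target estimation error at least $\theta/32$. We first treat $\gamma=0$.

**The distribution.** Let $K=\max\{n,1\}$. There is $g\in\mathcal H$ with $g(4j)=(-1)^j$ for $0\le j\le K$ that is affine between these points. For $\mathcal H_{\rm NN}$, use breakpoints at $0,4,\dots,4(K-1)$. The zeros of $g$ in $[0,4K]$ are $\zeta_j=4j-2$, for $1\le j\le K$.

Fix $\delta\in(0,1)$ and put $\epsilon=\delta/(4U)$. Let $X$ be uniform on the $K$ groups of four points $\{\zeta_j\pm\epsilon,\ \zeta_j\pm1\}$. Let $Y=\operatorname{sign}g(X)$ with probability $(1+\theta)/2$, independently of $X$. Then $g$ is a Bayes classifier. Since $p=1/2$, the constants give $\mathcal R^*_{\Phi,\mathcal H}\le m/2$.

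**Few scores are large.** Take $h\in\mathcal H$ with $\mathcal E_\Phi(h)\le\min\{\delta,e_0\}$. Its conditional risk at $x$ is at least $\frac{1-\theta}2[\Phi(h(x))+\Phi(-h(x))]$. The bracket is always at least $m$, and it is at least $m'$ where $|h(x)|>U$. By (11), the fraction of points with $|h|>U$ is less than $1/16$.

**Many scores are small or have the wrong sign.** Call a group *good* if $\delta\le h\operatorname{sign}g\le U$ at its four points. In a good group, the slope of the middle chord of $h$ has absolute value at least $\delta/\epsilon=4U$. The slopes of the two outer chords have absolute value at most $2U$. So $h$ is neither convex nor concave on $[\zeta_j-1,\zeta_j+1]$, and it has at least two breakpoints there.

At most $n/2\le K/2$ groups are therefore good. Hence at least $1/8$ of the points violate $\delta\le h\operatorname{sign}g\le U$, and at least $1/16$ satisfy $h\operatorname{sign}g<\delta$. At least half of the latter share the same value $\sigma$ of $\operatorname{sign}g$. The hypothesis $h'=h-\sigma\delta$ disagrees with $g$ at all of those points, so
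$$\mathcal E_{\ell_{0-1}}(h')\ge\theta/32.$$

**The shift costs little.** If $\Phi$ is bounded, it is uniformly continuous. If it is unbounded, the risk bound gives
$$\Phi(-|h(x)|)\le\frac{8K(m/2+e_0)}{1-\theta}$$
on the support. The scores then lie in a compact interval that does not depend on $\delta$. In both cases, $\mathcal R_\Phi(h')-\mathcal R_\Phi(h)\to0$ as $\delta\to0$. Thus $\mathcal E_\Phi(h')\to0$, and no gap-free bound exists.

**The case $\gamma>0$.** Fix $\delta$, the distribution and $h'$, and consider a radius $\gamma'\downarrow0$. By continuity, the adversarial surrogate risk of $h'$ tends to its standard risk. The best-in-class adversarial surrogate risk is at least the standard one. For small $\gamma'$, the surrogate estimation error of $h'$ therefore exceeds its standard value by at most $\delta$.

For small $\gamma'$, the adversarial target risk of $g$ equals its standard risk, while that of $h'$ can only increase. The target estimation error of $h'$ thus remains at least $\theta/32$. Finally, dilate the input by $\gamma/\gamma'$. This preserves $\mathcal H$ and gives the same estimation errors at radius $\gamma$. ∎
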